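\documentclass[a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath, amsthm, amssymb, hyperref}
\usepackage[margin=1.5in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{procedure}{Procedure}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pmax}{\overline{p}}
\newcommand{\pmin}{\underline{p}}
\title{A short proof of the error bound for two-stage testing of multiple mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The ScreenMin procedure searches for mediators by screening each candidate on
the smaller of two $p$-values and testing it on the larger. Djordjilovi\'c,
Hemerik and Thoresen gave a finite sample bound on its familywise error rate
(FWER), attained exactly when every candidate has one true and one false
component hypothesis. We prove the bound and its equality case in two
paragraphs, under the original assumptions. One monotone likelihood ratio
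replaces the calculation of conditional distribution functions, and also
supplies a comparison that the original proof omits. As a complement, we prove
a precise form of the same authors' conclusion that the power maximizing
threshold is close to the adaptive threshold of Wang et al.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} mediation, familywise error rate, union
hypothesis, screening, likelihood ratio order.

\section{Introduction}
A variable can transmit the effect of an exposure to an outcome only if it is
related to both. Studies in genomics and neuroscience measure thousands of
candidates for this role, and aim to pick out a few of them while keeping the
familywise error rate (FWER) at a level $\alpha\in(0,1)$.

With $m$ candidates, the null hypotheses are the unions
$H_i=H_{i1}\cup H_{i2}$, $i=1,\ldots,m$. Here $H_{i1}$ denies the link between
the exposure and the $i$-th candidate, and $H_{i2}$ denies the link between
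that candidate and the outcome. Let $p_{i1},p_{i2}$ be the corresponding
$p$-values, with minimum $\pmin_i$ and maximum $\pmax_i$. Comparing $\pmax_i$
with $\alpha/m$ is valid, but wasteful when most candidates have neither link.
The following procedure discards such candidates first.

\begin{procedure}[ScreenMin, \citealp{screenmin}]
Fix $c\in(0,1)$ and put $S=S(c)=\{i:\pmin_i\le c\}$. Reject $H_i$ when
$i\in S$ and $\pmax_i\le\alpha/|S|$.
\end{procedure}

\citet{dht}, hereafter DHT, studied this procedure in finite samples; see also
the later version \citep{dht22}. Their main theorem, Proposition~1 of their
paper, bounds the FWER and says when the bound is attained. From it they
derive, by a sequence of approximations, a power maximizing choice of $c$.

Our purpose is to give a simpler proof of that theorem. The original proof
begins by computing, case by case, the distribution function of $\pmax_i$ after
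selection under each type of null hypothesis. All that is needed is the
\emph{order} of these distributions, and this can be read off from their
densities. The whole proof is in Section~\ref{a1} and uses no auxiliary result.
Sections~\ref{oracle} and~\ref{adaptive} are separate from it. They replace the
approximations in DHT's analysis of the threshold by inequalities.

Related two-stage procedures were developed by \citet{bh18} for replicability
and by \citet{sampson} for mediation. \citet{wang} showed that a single data
dependent threshold can serve for both stages, and \citet{tran} sharpened their
procedure with \v{S}id\'ak corrections. Both papers rest on an inequality for
equal screening and testing thresholds, whereas in ScreenMin the two differ.
\citet{lg} give FWER bounds for two-stage procedures with other filters. Our
proof retains DHT's step of conditioning on the selected set. It also uses the
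classical argument that likelihood ratio order implies stochastic order
\citep[Section~1.C]{ss}. Monotone likelihood ratios were applied to
$p$-values after screening, in a different problem, by \citet{zss}.

\section{Notation and setup}
Our assumptions are those of DHT. The $2m$ $p$-values are independent. Those
of true component hypotheses are uniform on $(0,1)$. The others have
distribution function $F$ and a strictly decreasing, hence positive, density
$f$ on $(0,1)$. The ratio $F(y)/y$ is the average of $f$ over $(0,y)$, so it is
decreasing as well.

A pair $(H_{i1},H_{i2})$ is of type $(0,0)$ if both components are true, of
type $(1,1)$ if both are false, and \emph{mixed} otherwise. The proportions of
$(0,0)$, mixed and $(1,1)$ pairs are $\pi_0$, $\pi_1$ and $\pi_2$. We write $V$
for the number of true $H_i$ that are rejected.

For a mixed pair, let $P_0(u,c)=\Pr(\pmax_i\le u\mid\pmin_i\le c)$. Splitting
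according to whether the uniform $p$-value is at most $a=\min(u,c)$ gives
\begin{equation}\label{P0}
P_0(u,c)=\frac{aF(u)+(u-a)F(a)}{c+(1-c)F(c)},
\end{equation}
which is DHT's expression (1). We do not use this formula before
Section~\ref{oracle}.

\section{Finite sample FWER}
The main result is the following.

\begin{proposition}[DHT, Proposition 1]\label{main}
For all $m\ge1$ and $\alpha,c\in(0,1)$, ScreenMin satisfies
\begin{equation}\label{bound}
\Pr(V\ge1)\le\E\left(\left[1-\left\{1-P_0\left(\frac{\alpha}{|S|},c\right)
\right\}^{|S|}\right]I[\,|S|>0\,]\right).
\end{equation}
The two sides are equal if and only if $\pi_1=1$.
\end{proposition}

Section~\ref{a1} contains the proof. The point is that a selected mixed pair is
more likely to produce a false rejection than a selected $(0,0)$ pair. This
needs an argument, because a non-null component raises both the numerator and
the denominator of the conditional probability.

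For comparison, the proof in \citet{dht} first derives four expressions for
conditional distribution functions, covering two types of pair and the two
cases $u\le c$ and $u\ge c$ (their Lemma~1). It then factorizes over the
selected hypotheses, treating $\alpha/|S|$ by a leave-one-out argument, and
bounds each factor below by $1-P_0$. For $(0,0)$ pairs this last step requires
a comparison of the four expressions, which is not carried out. For $(1,1)$
pairs it can fail, so these must be kept out of the product. The proof given
here needs neither the four expressions nor the two cases nor the leave-one-out
step. Its one comparison is strict, so the equality case comes with the bound.

\section{Oracle threshold for selection}\label{oracle}
Put $n(c)=\E|S(c)|$ and $u_c=\alpha/n(c)$, and consider thresholds with
$u_c<1$. DHT choose $c$ after replacing $|S|$ by $n(c)$. The power then becomes
the probability that a $(1,1)$ pair has both $p$-values at most $u_c$, but not
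both above $c$:
\[
W(c)=F(u_c)^2-\{F(u_c)-F(c)\}_+^2 ,
\]
where $x_+=\max(x,0)$. The bound \eqref{bound} becomes the constraint
\begin{equation}\label{sidak}
1-\{1-P_0(u_c,c)\}^{n(c)}\le\alpha .
\end{equation}
In their Section~A.4, DHT analyse its first order form
\begin{equation}\label{feasible}
n(c)\,P_0(u_c,c)\le\alpha .
\end{equation}
We call $c$ \emph{feasible} if it satisfies \eqref{feasible}. Treating $F$ as
locally linear, DHT argue that the best feasible threshold is the smallest one,
and that for large $m$ it is near the root $\bar c$ of
\[
c\,n(c)=\alpha .
\]
As $n$ is continuous and strictly increasing with $n(c)\ge mc$, this root
exists, is unique, and is at most $\sqrt{\alpha/m}$. Local linearity turns out
to be unnecessary.

\begin{proposition}\label{poracle}
Fix $t\in(0,1)$ with $f(t)>1$, and let $\lambda=1-1/f(t)$. For all $m$ beyond a
bound depending only on $F$, $\alpha$ and $t$, the feasible thresholds form an
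interval $[c^*,1)$ on which $W$ is strictly decreasing, and
\[
\lambda\bar c\le c^*\le\bar c,\qquad W(\bar c)\ge\lambda^2\,W(c^*).
\]
\end{proposition}

The proof is given in Section~\ref{a2}. A suitable $t$ always exists. If $f$ is
unbounded, as for a normal mean shift, $\lambda$ can be taken arbitrarily close
to 1, and so $c^*/\bar c\to1$ as $m\to\infty$. DHT's restriction to
$c\le\alpha$ has no effect on the maximizer once $m\ge1/\alpha$.

The passage from \eqref{sidak} to \eqref{feasible} matters: under
\eqref{sidak}, the smallest allowed threshold need not be the best.

\paragraph{Example 1.} Take $F(x)=\sqrt x$ and $\pi_0=0$, so that
$m\sqrt c\le n(c)\le2m\sqrt c$. For $m>2$ let $c_m$ solve $n(c_m)=2$; then
$\sqrt{c_m}\le2/m$. By \eqref{P0}, $P_0(\alpha/2,c_m)\to\alpha/2$. Since
$1-(1-\alpha/2)^2<\alpha$, the threshold $c_m$ satisfies \eqref{sidak} for
large $m$. Every $c\le c_m$ has $W(c)\le2F(c)\le4/m$. On the other hand
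$\bar c$ is feasible, so by Bernoulli's inequality it satisfies \eqref{sidak}
once $n(\bar c)\ge1$. Its power $W(\bar c)=\bar c\ge\{\alpha/(2m)\}^{2/3}$
exceeds $4/m$ for large $m$. \qed

\section{Adaptive threshold for selection}\label{adaptive}
The value $\bar c$ depends on unknown quantities. Its empirical counterpart is
the threshold of \citet{wang},
\[
\gamma=\alpha/K,\qquad
K=\min\bigl\{k\in\{1,\ldots,m\}:|S(\alpha/k)|\le k\bigr\}.
\]
They proved that, for independent valid $p$-values, rejecting $H_i$ when
$\pmax_i\le\gamma$ keeps the FWER at most $\alpha$. DHT related $\gamma$ to
$\bar c$ by analogy and by simulation. The relation can be quantified.

\begin{proposition}\label{padaptive}
Let $\nu=n(\bar c)$, which is at least $\sqrt{\alpha m}$, and let
$\varepsilon=\nu^{-1/2}+\nu^{-1}$. Then $\E|\bar c/\gamma-1|\le\varepsilon$,
and every $(1,1)$ pair satisfies
\[
\Pr(\pmax_i\le\gamma)\ge W(\bar c)/(1+\varepsilon)^2 .
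\]
\end{proposition}

We prove this in Section~\ref{a3}. For a fixed unbounded $f$ and $m\to\infty$,
Propositions~\ref{poracle} and~\ref{padaptive} show that $\gamma/c^*\to1$ in
probability, and that the power of the adaptive procedure is at least
$\{1-o(1)\}W(c^*)$, whatever the proportions $\pi_0,\pi_1,\pi_2$.

\section{Discussion}
The FWER bound for ScreenMin reflects one fact: after screening, the mixed pair
is the least favourable null configuration in the likelihood ratio order. The
proof makes no use of the distribution of the $(1,1)$ pairs, beyond their being
selected with positive probability. Nor does it use the form of the testing
threshold, which could be any function of $S$ with values in $(0,1)$.
Independence is used throughout.

Proposition~\ref{main} is exact. Proposition~\ref{poracle}, like the argument
of DHT that it makes rigorous, concerns the first order problem with $|S|$
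replaced by its mean. We do not claim that $c^*$ maximizes the exact power under
the exact FWER constraint.

\appendix
\section{Technical details}
\subsection{Proof of Proposition \ref{main}}\label{a1}
A pair is selected with $\pmax_i=y$ when one of its $p$-values equals $y$ and
the other is at most $a=\min(y,c)$. Given selection, $\pmax_i$ therefore has
density $h_1(y)\propto af(y)+F(a)$ for a mixed pair, and $h_0(y)\propto 2a$ for
a $(0,0)$ pair. The ratio
\[
h_1(y)/h_0(y)\;\propto\;f(y)+F(a)/a
\]
is strictly decreasing in $y$. So $h_1-h_0$, which integrates to zero, is first
positive and then negative. Hence
\begin{equation}\label{order}
0<\int_0^u h_0<\int_0^u h_1=P_0(u,c)<1\qquad(0<u<1).
\end{equation}

Now fix a nonempty $s\subseteq\{1,\ldots,m\}$ and put $P=P_0(\alpha/|s|,c)$.
The event $S=s$ has positive probability and imposes one condition on each pair
separately. Given this event, the pairs remain independent, and pair $i\in s$
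is conditioned only on $\pmin_i\le c$. Its probability $q_i$ of producing a
false rejection is $P$ if it is mixed, less than $P$ by \eqref{order} if it is
$(0,0)$, and zero if it is $(1,1)$. Thus
\[
\Pr(V\ge1\mid S=s)=1-\prod_{i\in s}(1-q_i)\le1-(1-P)^{|s|},
\]
with equality exactly when all pairs in $s$ are mixed. Since $V=0$ when $S$ is
empty, averaging over $s$ gives \eqref{bound}, with equality exactly when all
$m$ pairs are mixed. \qed

\subsection{Proof of Proposition \ref{poracle}}\label{a2}
For $u,c\in(0,1)$, the inequality $P_0(u,c)\le u$ is equivalent to
\begin{equation}\label{key}
F(u)-F(c)\le u\{1-F(c)\}.
\end{equation}
For $c\le u$ this is a rearrangement of \eqref{P0}, whose equality case appears
in DHT. For $c>u$ both inequalities hold. In turn, \eqref{key} says that
$g(u)\le F(c)$, where
\[
g(u)=1-\frac{1-F(u)}{1-u}.
\]
The fraction is the average of $f$ over $(u,1)$, so $g$ increases strictly from
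$g(0)=0$. Since $u_c$ decreases in $c$, any threshold above a feasible one is
feasible. Also $\bar c$ is feasible by \eqref{key}, because
$u_{\bar c}=\bar c$.

Take $m$ so large that $F(\sqrt{\alpha/m})\le g(t)$. Every feasible
$c\le\bar c$ then has $g(u_c)\le F(c)\le g(t)$, so that $c\le u_c\le t$. As
$u_c\to\infty$ when $c\to0$, the infimum $c^*$ of the feasible set is positive,
and by continuity it is feasible. Writing $u^*=u_{c^*}$, we get from
\eqref{key} that $f(t)(u^*-c^*)\le F(u^*)-F(c^*)\le u^*$. Therefore
\[
\lambda u^*\le c^*\le\bar c\le u^* .
\]
This gives $\lambda\bar c\le c^*$. By concavity of $F$, it also gives
$W(\bar c)=F(\bar c)^2\ge\lambda^2F(u^*)^2\ge\lambda^2W(c^*)$.

It remains to show that $W$ is strictly decreasing. On $[\bar c,1)$ this is
clear, since $W(c)=F(u_c)^2$ there. On $[c^*,\bar c]$, the function
$W(c)=2F(c)F(u_c)-F(c)^2$ is Lipschitz. Outside a countable set, with $u=u_c$,
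\begin{align*}
\tfrac12W'(c)&=f(c)\{F(u)-F(c)\}-F(c)f(u)\,u\,\frac{n'(c)}{n(c)}\\
&\le uF(c)\left[\rho\{1-F(c)\}-\frac{n'(c)}{n(c)}\right],
\qquad \rho=\frac{f(c)}{F(c)},
\end{align*}
by \eqref{key} and $f(u)\ge f(t)>1$. To see that the bracket is negative,
consider a pair with marginal distribution functions $F_1,F_2$, each equal to
$F$ or to the identity. At the point $c$ we have $F_j\le F$, and
$F_j'\ge\rho F_j$ because $cf(c)\le F(c)$. The selection probability
$r=F_1+F_2-F_1F_2$ of the pair thus satisfies
\[
r'=F_1'(1-F_2)+F_2'(1-F_1)\ge\rho(1-F)(F_1+F_2)>\rho(1-F)\,r .
\]
Summing over the pairs gives $n'>\rho(1-F)\,n$, as required. \qed

\subsection{Proof of Proposition \ref{padaptive}}\label{a3}
Note that $\nu=\alpha/\bar c$ lies in $[\sqrt{\alpha m},m]$. The count
$N=|S(\bar c)|$ is a sum of independent indicators and has mean $\nu$, so
$\E|N-\nu|\le\sqrt\nu$. For $k\in\{1,\ldots,m\}$ we have $|S(\alpha/k)|\le N$
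if $k\ge\nu$, and $|S(\alpha/k)|\ge N$ if $k\le\nu$. Consequently
\[
\min(N,\nu)\le K\le\max(N,\lceil\nu\rceil).
\]
Hence $|K-\nu|\le|N-\nu|+1$, and the first claim follows from
$\bar c/\gamma=K/\nu$.

For the second, let $L=1+\max(|S(\bar c)\setminus\{i\}|,\nu)$. This variable is
independent of pair $i$ and satisfies $\max(K,\nu)\le L\le\nu+|N-\nu|+1$, so
that $\E L\le\nu(1+\varepsilon)$. Concavity of $F$ and Jensen's inequality now
give
\[
\Pr(\pmax_i\le\gamma)\ge\E\bigl[F(\bar c\,\nu/L)^2\bigr]
\ge F(\bar c)^2\,\E\bigl[(\nu/L)^2\bigr]
\ge\frac{W(\bar c)}{(1+\varepsilon)^2}.
\]
This completes the proof. \qed

\end{document}
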